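# Approximating Location Problems with Interconnected Facilities in the Plane, With and Without Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the median and covering problems with interconnected facilities, the open facilities must form a connected network whose links have length at most r. We study how well these problems can be approximated in the Euclidean plane. Without capacities, both admit a (1+ε)-approximation in deterministic quasi-polynomial time, for arbitrary opening costs and demands and for any ratio between the service radius and r. With capacities, the median problem has no quasi-polynomial log^{2−η} N-approximation for any η > 0, where N is the number of facilities and customers, unless NP has quasi-polynomial Las Vegas algorithms. This holds even if all opening costs, demands and capacities equal one. For unit demands, the exponent 2 is optimal in quasi-polynomial time. The same lower bound holds without capacities in three dimensions, and in the plane with two different covering radii.

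*Keywords:* Combinatorial Optimization, Discrete Location Problems, Network Design, Approximation Schemes, Hardness of Approximation

## 1. Introduction

Cherkesly et al. [6] introduced the *Median Problem with Interconnected Facilities* (MPIF) and the *Covering Problem with Interconnected Facilities* (CPIF). Both trade opening costs against the cost of serving customers, and both require every open facility to reach a root through a chain of nearby open facilities. Kuzbakov and Ljubić [15] developed exact methods for them and showed that the LP bounds of the single- and multi-commodity flow formulations can be arbitrarily weak. They named capacitated facilities as a direction for future research.

These findings raise two questions. Can the optimum be approximated closely by other means in the Euclidean setting that motivates the problems? And do capacities change the answer?

The usual Euclidean technique cuts the plane along straight lines and repairs the solution along the cuts. It does not apply here, because a network can be repaired only where candidate sites exist. Two facilities may compete for the same customers and yet be very expensive to connect.

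**Our contribution**

- We give a quasi-polynomial-time approximation scheme for the uncapacitated MPIF and CPIF in the plane (Theorem 1). Opening costs are arbitrary, and each customer may pay any nondecreasing function of its distance to the nearest open facility. For the variants with p facilities, the scheme opens at most (1+ε)p.
- We show that the capacitated MPIF in the plane is, up to a constant factor, at least as hard to approximate as the group Steiner problem on trees (Theorem 2). This gives the conditional log^{2−η} N lower bound, both for R = ∞ and for R = 2r, where R is the service radius. The construction also shows that Theorem 1 extends neither to three dimensions nor to facility-dependent covering radii.
- We derive from [10] a quasi-polynomial O(log² N / log log N)-approximation for the capacitated MPIF with unit demands on arbitrary networks (Theorem 3). With capacities, the plane is therefore almost as hard as the general case.

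The scheme is of theoretical interest only, and we do not obtain polynomial running time.

Sections 1.1 and 1.2 give definitions and review earlier work. Section 2 proves a separator theorem, from which Section 3 derives the scheme. Section 4 treats capacities and the other extensions, and Section 5 concludes.

### 1.1. Problem definitions and notation

We are given a set I of n potential facilities, including a root 0, and a set J of customers. Let N = |I| + |J|. Unless stated otherwise, these are points of the plane, possibly coinciding, and all input data are rational. Two facilities are adjacent in the graph G if their Euclidean distance is at most r. A set X ⊆ I is *connected* if G[X] is connected.

Facility i has opening cost g_i ≥ 0, and customer j has demand d_j ≥ 0. We write g(X) for the sum of g_i over X, and similarly for other weights.

**Definition 1** (Interconnected facilities). *A set F ⊆ I is interconnected if it is connected and contains the root.*

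**Definition 2** (Uncapacitated problems). *Given nondecreasing functions φ_j : [0,∞) → [0,∞], find an interconnected set F minimizing g(F) + S(F), where*

$$S(F)=\sum_{j\in J}\varphi_j(\operatorname{dist}(j,F)).$$

*In the MPIF, φ_j(x) = d_j x for x ≤ R and φ_j(x) = ∞ otherwise. In the CPIF, φ_j(x) = 0 for x ≤ R and φ_j(x) = d_j otherwise.*

The scaling factor α of the CPIF in [15] is absorbed into g. We assume that the values of φ_j at the relevant distances can be compared and rounded in polynomial time, as they can in both problems. The *cardinality variant* minimizes S(F) subject to |F| = p.

**Definition 3** (Capacitated MPIF). *Demands are integers, and facility i has an integer capacity U_i. Find an interconnected set F and assign each unit of demand to a facility of F within distance R, with at most U_i units assigned to i. The goal is to minimize g(F) plus the total distance travelled by the units.*

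### 1.2. Related literature

The methods of [6, 15] are heuristic or take exponential time in the worst case. The closest results with guarantees concern the following problems.

- **Euclidean facility location.** Without interconnection, approximation schemes are known for facility location and p-median [3], and for p-median with uniform capacities [8]. Weighted covering and hitting problems for disks have quasi-polynomial schemes [17].
- **Connected sensor cover.** This is the CPIF with unit costs and prohibitive penalties. Huang et al. [12] give an O(C²)-approximation when R/r ≤ C. They ask what happens for unbounded R/r and for sensors with different ranges. Theorems 1 and 2(d) address these two cases.
- **Connectivity in unit disk graphs.** Polynomial schemes were recently given for unweighted Steiner tree [14] and for weighted connected dominating set [21], where I = J and R = r. Steiner tree is APX-hard in three-dimensional unit ball graphs [14].
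- **Group Steiner tree.** This problem has polylogarithmic upper and lower bounds [9, 11]. It has a polynomial scheme in edge-weighted planar graphs when the groups correspond to distinct faces [4]. Our customers define overlapping groups through which the network may pass.

We borrow several ideas. Recursion on separators with short descriptions goes back to [1] and is used in [17]. Planarity of Delaunay and Voronoi diagrams of solutions is exploited in [16, 18]. Solving a second subproblem on what the first left uncovered is the recursive greedy method [5]. Guessing a few nodes that are close to the whole solution appears in [13].

The new ingredients are a separator whose effect on a *known* network has a short description, and a procedure that builds this known network out of unsuccessful recursive calls.

## 2. Separators for interconnected facilities

In this section, facilities are in general position: they are distinct, no three are collinear and no four are cocircular. All disks are closed.

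### 2.1. Preliminaries

**Lemma 1.** *Let a forest have nonnegative node weights of total W, and let τ > 0. One can remove at most W/τ nodes so that every remaining component has weight at most τ.*

*Proof.* Root each tree. Repeatedly select a deepest node whose subtree has weight greater than τ, and discard that subtree. Remove the selected nodes. □

The Delaunay graph Del(Y) of a point set Y has a straight edge xy whenever some disk meets Y in exactly {x,y}. We write MST(T) for a fixed Euclidean minimum spanning tree of T, and Δ_e for the disk with diameter e. The following facts are standard.

**Lemma 2.**

*(a) Let segments xy and uv with four distinct ends cross, and let Δ ⊇ {x,y} and Δ′ ⊇ {u,v} be disks. Then Δ contains u or v, or Δ′ contains x or y.*

*(b) Del(Y) is a plane graph, and Y ∩ Δ induces a connected subgraph of it for every disk Δ.*

*(c) MST(T) is a plane graph of maximum degree at most 6. Every point of the plane lies in Δ_e for at most 15 of its edges e.*

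*Proof.* (a) The power of a point with respect to Δ minus its power with respect to Δ′ is an affine function. If the claim fails, this function is negative on xy and positive on uv, which is impossible.

(b) There are no crossings by (a). Suppose that Y ∩ Δ induces several components, and take a smallest disk inside Δ that meets two of them. If it had a point of Y in its interior, we could shrink it towards one of its points from another component. So it contains only two or three points of Y, all on its boundary. These are pairwise adjacent in Del(Y), a contradiction.

(c) A third point of T in Δ_e would be closer to both ends of e than they are to each other. So there is none, and (a) excludes crossings. Edges at a common node form angles of at least 60°, which bounds the degree. This also proves the last claim for points of T.

For z ∉ T, divide the plane into six half-open 60° cones at z. If z ∈ Δ_{uv}, then u and v lie in different cones and |zu|, |zv| < |uv|. Suppose that two such edges uv and u′v′, with |uv| ≥ |u′v′|, have u, u′ in one cone and v, v′ in another. Then |uu′|, |vv′| < |uv|, and one of uu′, vv′ can replace uv in the tree, contradicting minimality. Hence each of the 15 pairs of cones is used at most once. □

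We also use two published results. A planar graph with a dominating set of size s has treewidth O(√s) [2]. A node-weighted graph of treewidth w has at most w+1 nodes whose removal leaves components of at most half the total weight [20]. These components can be grouped into two sides of at most two thirds of the total weight each.

### 2.2. The separator

In the application, T is a network known to the algorithm, and Y is the union of T and an unknown solution.

**Proposition 1.** *There is an absolute constant c ≥ 1 with the following property. Let ∅ ≠ T ⊆ Y ⊆ I, where G[T] has at most q components and every component of G[Y] meets T. Let τ > 0, let ω : Y → [0,τ] and μ : Y → [0,∞) be weights, and let κ ≥ q + ω(Y)/τ. Then there are a partition Y = Y₁ ∪ Y₂ ∪ Σ and a set T₁ ⊆ T such that:*

*(i) every disk that meets both Y₁ and Y₂ meets Σ;*

*(ii) μ(Y₁), μ(Y₂) ≤ 2μ(Y)/3;*

*(iii) Σ is a union of at most c√κ connected sets, each of ω-weight at most τ;*

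*(iv) T₁ ⊆ Y₁ ∪ Σ, T∖T₁ ⊆ Y₂ ∪ Σ, and at most 111κ edges of MST(T) have exactly one end in T₁.*

*Proof.* Call an edge e of MST(T) *good* if its length is at most r and ω(Y ∩ Δ_e) ≤ τ. At most q−1 edges are longer than r. By Lemma 2(c), at most 15ω(Y)/τ edges violate the weight condition. So at most 15κ edges are not good.

Root MST(T). If the edge e from v ∈ T to its parent is good, put K(v) = Y ∩ Δ_e. For every other v ∈ Y put K(v) = {v}. Each K(v) is a clique of G that contains v and has weight at most τ. By Lemma 2(c),

$$\sum_{v\in Y}\omega(K(v))\le 16\,\omega(Y). \tag{1}$$

*A planar graph on Y.* Draw Del(Y) together with the good edges, and place a new node at every crossing. Contract the crossing nodes on each good edge, along that edge, into its child end. The result is a planar graph Γ on Y that contains all good edges.

An edge xy of Del(Y) becomes a walk x, v₁, …, v_m, y in Γ, where the v_i are the child ends of the good edges that it crosses. Some disk meets Y in exactly {x,y}, so Lemma 2(a) gives

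$$K(v)\cap\{x,y\}\neq\emptyset\quad\text{for every node } v \text{ of this walk.} \tag{2}$$

*Blocks.* Call an edge uv of Γ *tight* if K(u) ∪ K(v) is connected in G. Good edges are tight. By (2), so are all edges on the walk of a Delaunay edge of length at most r.

If a, b ∈ Y are adjacent in G, Lemma 2(b) applied to Δ_{ab} joins them by Delaunay edges of length at most r. Hence the tight edges form a spanning subgraph of Γ with at most q components. Extend the good edges to a spanning forest Φ of this subgraph with at most q trees.

Apply Lemma 1 to Φ with weights ω(K(v)), and add one node from each tree to the removed set. By (1), the resulting set X has at most 16κ nodes. The *blocks* are the single nodes of X and the components of Φ − X. For each block, the union of the sets K(v) over its nodes is connected in G and has weight at most τ.

*Separation.* Contracting every block in Γ gives a planar graph dominated by X, so its treewidth is O(√κ). We obtain a partition Y = V₀ ∪ V₁ ∪ V₂ into unions of blocks such that V₀ has at most c√κ blocks, no edge of Γ joins V₁ to V₂, and μ(V₁), μ(V₂) ≤ 2μ(Y)/3. Define

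$$\Sigma=\bigcup_{v\in V_0}K(v),\qquad Y_i=V_i\setminus\Sigma,\qquad T_1=T\cap V_1 .$$

Properties (ii) and (iii) and the inclusions in (iv) follow.

Suppose that a Delaunay edge xy joins Y₁ to Y₂. Its walk passes through V₀, so (2) puts x or y in Σ, a contradiction. Lemma 2(b) now gives (i).

Finally, a good edge with no end in X lies inside one block. So at most 15κ + 6|X| ≤ 111κ edges of MST(T) have exactly one end in T₁. □

The set Σ may have no short description. However, (iv) leaves only 2n^{111κ} possibilities for T₁, and T₁ is enough to divide the customers that T covers.

## 3. An approximation scheme for the uncapacitated problems

We first treat a covering problem. Let 𝒞 be a family of disks of arbitrary radii, with positive integer weights d of total at most D, where D ≥ 1. Let 𝒞(X) be the subfamily of disks that meet X.

**Proposition 2.** *Let opening costs be positive integers, let B₀ ≥ g₀ be an integer, and let 0 < ε ≤ 1. In time 2^{O(ε⁻⁵ log¹⁰(2nB₀D))} times a polynomial in the input length, one can find an interconnected set L with g(L) ≤ (1+ε)B₀ such that d(𝒞(L)) ≥ d(𝒞(F)) for every interconnected F with g(F) ≤ B₀.*

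We may assume general position. Indeed, we can enlarge r and all radii slightly and then perturb the facilities, in polynomial time, without changing any adjacency or incidence.

### 3.1. Subproblems

Let Z be a nonempty set of *terminals* and 𝒫 a partition of Z. A set L ⊇ Z is *𝒫-connected* if G[L] becomes connected once the terminals in each class are joined to each other. The classes represent connections that are provided elsewhere.

**Lemma 3.** *Let F be 𝒫-connected and Z ⊆ Z′ ⊆ F. Let F₁, F₂ and P = F₁ ∩ F₂ satisfy Z′ ⊆ P and F₁ ∪ F₂ = F ∪ P. Assume that every component of G[P] meets Z′, and that any adjacent nodes u ∈ F₁∖P and v ∈ F₂∖P have a common neighbor in P.*

*Then F₁ is 𝒫₁-connected for a partition 𝒫₁ of Z′ with the following property. For every 𝒫₁-connected L₁ there is a partition 𝒫₂ of Z′ such that F₂ is 𝒫₂-connected, and L₁ ∪ L₂ is 𝒫-connected for every 𝒫₂-connected L₂.*

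*Proof.* Extend 𝒫 to Z′ by singletons. Call X ⊇ Z′ *anchored* if every component of G[X] meets Z′, and let [X] be the partition of Z′ given by these components. Then X is 𝒬-connected exactly when it is anchored and the join [X] ∨ 𝒬 has one class.

The set F ∪ P is 𝒫-connected. Using the common neighbors, any walk in it can be rerouted so that it switches between F₁ and F₂ only at nodes of P. With further detours inside P, it switches only at nodes of Z′. Thus F₁ and F₂ are anchored, and [F₁] ∨ [F₂] ∨ 𝒫 has one class. Take 𝒫₁ = [F₂] ∨ 𝒫 and 𝒫₂ = [L₁] ∨ 𝒫. □

A *subproblem* (A, Z, 𝒫, 𝒞, B) also specifies a set A ⊇ Z of allowed facilities, a family of disks and an integer budget B ≥ 0. A set L ⊆ A is *feasible* if it is 𝒫-connected, and its *cost* is g(L∖Z). The initial subproblem has A = I, Z = {0} and B = B₀ − g₀.

### 3.2. The algorithm

Let h(B) be the least integer h ≥ 0 with (3/4)^h B < 1. Fix

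$$H=h(B_0),\qquad \delta=\frac{\varepsilon}{12H},\qquad t=\Big\lceil \frac4\delta\ln (2D)\Big\rceil+1,$$

$$k=\Big\lceil \frac{4c^2(3t+H+2)}{\delta^2}\Big\rceil,\qquad \kappa=(3t+H+2)\,k .$$

In Algorithm 1, to *guess* means to branch over all possibilities. A branch stops when one of its calls fails.

**Algorithm 1:** Solve(A, Z, 𝒫, 𝒞, B)

1. If B = 0, return Z if it is feasible, and fail otherwise.
2. Guess Z′ with Z ⊆ Z′ ⊆ A and |Z′∖Z| ≤ k. Put τ = B/k and T = Z′.
3. Let A′ consist of the nodes joined to Z′ by a path in G[A] whose nodes outside Z′ cost at most τ in total.
4. Repeat for t rounds:
   - Guess T₁ ⊆ T such that at most 111κ edges of MST(T) have exactly one end in T₁.
   - Put 𝒞₁ = 𝒞(T₁), 𝒞₂ = 𝒞(T)∖𝒞₁ and 𝒞₀ = 𝒞∖𝒞(T).
   - Guess partitions 𝒫₁, 𝒫₂ of Z′ and integers B₁, B₂, B₃ ∈ [0, 3B/4] with g(Z′∖Z) + B₁ + B₂ + B₃ ≤ (1+3δ)B.
   - L₁ ← Solve(A′, Z′, 𝒫₁, 𝒞₁ ∪ 𝒞₀, B₁).
   - L₂ ← Solve(A′, Z′, 𝒫₂, 𝒞₂ ∪ (𝒞₀∖𝒞(L₁)), B₂).
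   - L₃ ← Solve(A′, Z′, {Z′}, 𝒞∖𝒞(L₁ ∪ L₂), B₃).
   - Record L₁ ∪ L₂ ∪ L₃ if it is feasible, and put T ← T ∪ L₁ ∪ L₂.
5. Return a set L maximizing d(𝒞(L)) among those recorded in all branches. Fail if there is none.

The disks that meet T are divided between two subproblems, and the remaining disks are treated greedily. If this loses little weight, the third call compensates for the loss. If it loses much, then T grows to cover a substantial further part of what the optimum covers.

### 3.3. Proof of Proposition 2

*Cost and running time.* Every recursive call decreases h(B). By induction, a returned set is feasible and costs at most

$$(1+3\delta)^{h(B)}B\le e^{\varepsilon/4}B\le(1+\varepsilon)B .$$

In particular, each round adds cost at most 2(B₁+B₂) ≤ 3B to T. Also |Z′| ≤ 1 + Hk in every call.

Put β = log(2nB₀D). A round has 2^{O(κβ)} guesses, there are t rounds, and the recursion has depth at most H. So there are 2^{O(Htκβ)} calls. The time bound follows from H = O(β), t = O(β²/ε) and κ = O(β⁶/ε⁴).

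*Coverage.* We show by induction on B that if F is feasible and costs at most B, then the call returns a set L with d(𝒞(L)) ≥ d(𝒞(F)). For B = 0 we have F = Z. Let B ≥ 1.

Apply Lemma 1 to a spanning forest of G[F], with weight g outside Z and weight zero on Z. Add the at most k removed nodes to Z to form Z′. Deleting Z′ from the forest leaves *pieces*, each of cost at most τ and each adjacent to Z′. Hence F ⊆ A′. We follow this guess of Z′ and describe the guesses to follow in each round.

**Step 1: splitting F.** Let Y = T ∪ F ⊆ A′. Let ω equal g outside Z′ and zero on Z′. Let μ equal ω on F and zero elsewhere. Every component of G[T] and of G[Y] meets Z′, every node has ω-weight at most τ, and

$$|Z'|+\omega(Y)/\tau\le (1+Hk)+(3t+1)k\le\kappa .$$

So Proposition 1 applies. We guess its set T₁.

Join each connected set in (iii) to Z′ by a path in A′ of weight at most τ. Let P be the union of Z′, Σ and these paths. Every component of G[P] meets Z′, and

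$$\omega(P)\le 2\tau c\sqrt\kappa\le\delta B .$$

For i = 1, 2, put F_i = (F ∩ Y_i) ∪ P and B_i = ω(F_i). Put B₃ = ⌊δB⌋. These budgets are admissible: each is at most 2B/3 + δB ≤ 3B/4, and

$$g(Z'\setminus Z)+B_1+B_2+B_3\le g(F\setminus Z)+3\delta B\le (1+3\delta)B .$$

If u ∈ Y₁ and v ∈ Y₂ are adjacent, then Δ_{uv} contains a node of Σ by (i), and this node is adjacent to both. So Lemma 3 applies. We guess its partition 𝒫₁, and the partition 𝒫₂ that it gives for the resulting L₁. This is possible because L₁ does not depend on 𝒫₂.

By induction, the first two calls succeed and cover at least as much of their disk families as F₁ and F₂ do, respectively. The third call succeeds because Z′ is feasible for it. The union L₁ ∪ L₂ ∪ L₃ is feasible.

**Step 2: the first two calls.** For i = 1, 2, every disk in 𝒞_i ∩ 𝒞(F) meets F_i. This is clear if the disk meets Σ. Otherwise it meets Y_i by (iv), so by (i) all its points of F lie in Y_i.

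Every disk in 𝒞₀ ∩ 𝒞(F) meets F₁ or F₂. It is offered to the first call, and also to the second unless L₁ covers it. Define

$$\pi=d\big(\mathcal C_0\cap\mathcal C(F)\big),\qquad \lambda=d\big(\mathcal C_0\cap\mathcal C(F)\cap\mathcal C(L_1\cup L_2)\big).$$

No disk contributes to the values of both calls, so

$$d(\mathcal C(L_1\cup L_2))\ge d(\mathcal C(F))-\lambda . \tag{3}$$

**Step 3: the third call.** The pieces of F together cover disks of weight at least π − λ that L₁ ∪ L₂ misses. Since τ ≤ δB/2, the pieces can be packed into at most 2/δ + 1 ≤ 3/δ groups of cost at most B₃ each. Any group together with Z′ is feasible for the third call. By induction, L₃ covers new weight at least δ(π−λ)/3.

If λ ≤ δπ/4, this gain is at least δπ/4 ≥ λ. By (3), the recorded set then covers weight at least d(𝒞(F)), as required.

**Step 4: progress.** If instead λ > δπ/4, adding L₁ ∪ L₂ to T replaces π by π − λ < (1−δ/4)π. After t−1 such rounds, π ≤ D e^{−ln(2D)} < 1. Then π = λ = 0, and the last round succeeds by Step 3. □

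### 3.4. Application to the MPIF and the CPIF

**Theorem 1.** *Consider an uncapacitated problem of Definition 2 in the plane, and let 0 < ε ≤ 1. Each of the following can be computed deterministically in time 2^{(ε⁻¹ log N)^{O(1)}} times a polynomial in the input length, whenever the corresponding optimum is finite:*

*(a) for a given budget B, an interconnected set L with g(L) ≤ (1+ε)B and S(L) ≤ (1+ε) min{S(F) : F interconnected, g(F) ≤ B};*

*(b) an interconnected set whose total cost is at most 1+ε times the optimum;*

*(c) an interconnected set of between p and (1+ε)p facilities whose service cost is at most 1+ε times the optimum of the cardinality variant.*

*Proof.* (a) If B = 0, open the component of the root among the zero-cost facilities. Otherwise delete the facilities that cost more than B, and put

$$g'_i=\Big\lfloor \frac{n g_i}{\varepsilon B}\Big\rfloor+1,\qquad B_0=\lfloor n/\varepsilon\rfloor+n .$$

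Then g(F) ≤ B implies g′(F) ≤ B₀, and g′(L) ≤ (1+ε)B₀ implies g(L) ≤ (1+ε)²B.

Let F* attain the minimum in (a), and let m = |J|. Guess u = max_j φ_j(dist(j,F*)) among at most nm values. Put σ = εu/m if u > 0, and σ = 1 otherwise. With Ω = m⌈m/ε⌉ + 1, define the nondecreasing integer functions

$$\psi_j(x)=\begin{cases}\lceil\varphi_j(x)/\sigma\rceil&\text{if }\varphi_j(x)\le u,\\ \Omega&\text{otherwise.}\end{cases}$$

Let ρ₁ < … < ρ_s be the distinct distances from j to the facilities. For each a < s, create a disk with center j, radius ρ_a and weight ψ_j(ρ_{a+1}) − ψ_j(ρ_a), omitting zero weights. The disks of j missed by a nonempty set F weigh exactly ψ_j(dist(j,F)) − ψ_j(ρ₁). All disks together weigh at most mΩ.

Proposition 2 gives a set L with g′(L) ≤ (1+ε)B₀ and

$$\sum_j\psi_j(\operatorname{dist}(j,L))\le\sum_j\psi_j(\operatorname{dist}(j,F^*))<\Omega .$$

So no customer pays more than u under L. If u = 0, then S(L) = 0. Otherwise S(L) ≤ S(F*) + mσ ≤ (1+ε)S(F*). Return the set of least service cost over all guesses, and rescale ε.

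(b) Apply (a) for B = 0 and for all B = g_i(1+ε)^a with i ∈ I and 0 ≤ a ≤ ⌈log_{1+ε} n⌉. One of these budgets lies between the opening cost of an optimal solution and 1+ε times that cost. Return the cheapest result, and rescale ε.

(c) Apply (a) with unit costs and B = p. If fewer than p facilities are open, add adjacent ones. □

The additional facilities in (c) cannot be avoided unless NP has quasi-polynomial algorithms. For I = J, R = r and unit demands, the cardinality CPIF has value zero exactly when G has a connected dominating set of size p containing the root. Deciding this is NP-hard [7].

## 4. Capacities and other extensions

Theorem 1 relies on a simple fact: a customer never needs a distant facility when a nearer one is open. Capacities remove this property, because demand may have to pass over saturated parts of the network.

### 4.1. Lower bounds

In the *group Steiner problem on trees*, we are given a rooted edge-weighted tree and a family of node sets, called groups. We seek a minimum-weight subtree that contains the root and meets every group.

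Halperin and Krauthgamer [11] proved that, for every fixed η > 0, instances of size s cannot be approximated within log^{2−η} s unless NP has quasi-polynomial Las Vegas algorithms. Their reduction takes quasi-polynomial time, so the bound also applies to quasi-polynomial algorithms.

**Theorem 2.** *Fix η, θ > 0. Unless NP has quasi-polynomial Las Vegas algorithms, none of the following problems has a quasi-polynomial log^{2−η} N-approximation, even with unit opening costs:*

*(a) the capacitated MPIF in the plane with unit demands, unit capacities and R = ∞;*

*(b) the same problem with R = 2r;*

*(c) the uncapacitated MPIF in ℝ³ with R = ∞;*

*(d) the uncapacitated CPIF in the plane, if each facility has its own covering radius, equal to R or (1+θ)R.*

*Proof.* We first normalize a group Steiner instance with positive optimum. Attach a new leaf by a zero-weight edge for every membership of a node in a group, and move the membership to that leaf. Guess the largest edge weight b of an optimal solution, and delete all heavier edges with their subtrees. Repeatedly remove leaves that belong to no group.

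Let ν be the number of remaining nodes, and replace each weight w_e by ⌊νw_e/b⌋ + 1. This loses a factor of at most 2. The weights are now positive integers of total W ≤ ν(ν+1), and the groups 1, …, m partition the leaves. Let w* ≥ 1 be the optimum. Instances with bounded ν can be solved by enumeration, so assume that ν is large. Put

$$\Lambda=2\nu^2W,\qquad Q=2\nu^2\Lambda,\qquad M=\nu^2Q,\qquad s=\lceil\sqrt{MW}\,\rceil+2 .$$

These numbers are polynomial in ν. They satisfy QΛ/2 = MW and ν²s = O(M).

*The common network.* Let r = 1. We draw horizontal and vertical segments and place a unit-cost facility at each of their integer points. Number the leaves 1, …, ℓ in depth-first order. Give leaf i the column x = 2si, and let a(i) be its group.

- A tree node at depth h becomes a horizontal *bar* at height −2s(ν−h), spanning the columns of the leaves in its subtree. The root facility is the leftmost point of the root's bar.
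- The edge e from a node v to its parent becomes a path between their bars, along the leftmost column of v. We lengthen it by detours that go s steps right, two up, s left and two up. There is room to add at least s² − 3s facilities in this way, on top of the 2s − 1 inner facilities of the straight path. So we can give the path between Mw_e and Mw_e + 2s inner facilities.
- From leaf i, a *tail* runs up to height 4i and then left to its *tip* (−a(i)Λ, 4i).

The facilities induce a tree in G. In the half-plane x < 0 the tails are parallel and contain at most ν²Λ = Q/2 facilities. Apart from Mw_e facilities for each edge e, the network has O(ν²s + ν²Λ) = O(M) facilities.

In each case we complete the instance so that a tail is still reachable only through the edge paths leading to its leaf, and so that two properties hold.

- **(P1)** The optimum is O(Mw*).
- **(P2)** A solution that opens no facility on the tails of some group is infeasible or costs at least MW.

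This suffices. Given a solution of cost X ≥ MW, output the entire tree. Given one of cost X < MW, (P2) shows that it reaches a tail of every group, so its fully open edge paths contain a group Steiner tree. In both cases the output has weight at most X/M. By (P1), a ratio ρ for the location problem gives a ratio O(ρ) for the group Steiner problem. Since N is polynomial in ν, the theorem follows from [11] applied with η/2.

For (P1), we always open the bars and edge paths of an optimal subtree and one complete tail per group. On the common network this costs Mw* + O(M), so only the additional costs need to be bounded.

*(a)* Place Q additional facilities at each tip, and regard them as part of the tail. For each group a, place Q customers at (−aΛ, 0). Opening the additional facilities of the chosen tails and serving the customers there costs at most νQ(1+4ν) = O(M), which gives (P1).

Suppose that no tail of group a is used. The half-plane x ≥ 0 and the tips of other groups are at distance at least Λ from the customers of a. So at most Q/2 open facilities are closer than Λ. At least Q/2 customers travel Λ or more, at total cost at least MW. This gives (P2).

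*(b)* Let R = 2, and again place Q additional facilities at each tip. For 1 ≤ i < ℓ, add the segment y = 4i+2, −(m+1)Λ ≤ x ≤ −Λ. Join these segments along the line x = −(m+1)Λ, continue down to the height of the root, and go right to the root. This auxiliary network has O(M) facilities and is adjacent to the common network only at the root.

For each group a, place Q customers at every point (−aΛ, 4i) with 1 ≤ i ≤ ℓ. Place a *station* of Q additional facilities at every point (−aΛ, 4i+2) with 1 ≤ i < ℓ.

Open the auxiliary network and all stations. If leaf i is chosen for group a, its tip serves the customers at height 4i. The lower customers of the group use the station just above them, and the higher ones use the station just below. The additional cost is O(ν²Q) = O(M), which gives (P1).

If no tail of group a is used, its ℓQ customers can reach only (ℓ−1)Q station facilities and at most 13ℓ < Q other open facilities. The solution is then infeasible, which gives (P2).

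*(c)* Extend each tail from its tip by Λ steps in the third dimension. For each group a, place Q unit-demand customers at (−aΛ, 0, Λ). A complete tail of the group serves them at cost at most 4νQ, which gives (P1). If no tail of the group is used, each of them travels at least Λ, which gives (P2).

*(d)* Let R = ⌈(4ν+1)/θ⌉, so that (1+θ)R < Λ for large ν. Tips have covering radius (1+θ)R, and all other facilities have radius R. For each group a, place a customer of demand MW at (−aΛ, −R−1). It is covered exactly by the tips of group a, which gives both properties. □

### 4.2. A nearly matching upper bound

Ghuge and Nagarajan [10] consider an n-node digraph with arc costs, a root, a budget and a monotone submodular reward on node sets. In quasi-polynomial time, they find a rooted out-tree within the budget whose reward is at least 1/ρ of the optimum, where ρ = O(log n / log log n). The usual greedy covering argument gives the following consequence.

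**Theorem 3.** *The capacitated MPIF with total demand D ≥ 1, on an arbitrary graph G with arbitrary nonnegative rational assignment costs, has a quasi-polynomial O(log n · log(2D) / log log n)-approximation. For unit demands, the ratio is O(log² N / log log N).*

*Proof.* A solution of cost zero, if there is one, is found by opening the zero-cost component of the root. Otherwise guess B with OPT ≤ B ≤ 2 OPT.

Let V(X) be the minimum cost of assigning demand to the facilities of X within their capacities, where each unassigned unit costs 3B. The function V(∅) − V(X) is the value of a transportation problem with source set X, so it is monotone and submodular [19]. Give each arc the opening cost of its head.

Start with X = {0}. Repeatedly apply [10] with budget B and reward L ↦ V(X) − V(X ∪ L), and add the result to X. An optimal set F* has reward at least V(X) − B. So, while V(X) > B, each iteration multiplies V(X) − B by at most 1 − 1/ρ.

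Initially V(X) ≤ 3BD. After at most ⌈ρ ln(3D)⌉ iterations, V(X) ≤ 2B. The transportation problem has an integral optimum, so no unit is then unassigned. The total cost is O(Bρ log(2D)). □

Euclidean distances can be rounded to rationals within a factor of 2, so Theorem 3 applies to the instances of Theorem 2(a) and (b).

## 5. Conclusions

In the Euclidean plane, the uncapacitated MPIF and CPIF can be approximated within 1+ε in quasi-polynomial time, whatever the opening costs and the radii r and R. They are therefore not APX-hard unless NP has quasi-polynomial algorithms. Adding uniform capacities raises the best quasi-polynomial ratio for the unit-demand MPIF to log^{2−o(1)} N, under the assumption of Theorem 2.

Two questions remain open: whether the uncapacitated problems have a polynomial-time approximation scheme, and whether capacities remain this hard when R is much smaller than r.
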